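# Independent Heads Suffice: Transition Matching in Polylogarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference Transition Matching (DTM) is exact for any number of steps if each step samples the full posterior. The architecture used in practice instead samples each of the $n$ tokens independently. We ask how many steps this factorization costs. Suppose that the tokens are independent given a latent variable, and that the noisy data carry $\chi^2$-information $D$ about it. For a mixture of $M$ arbitrary product distributions, $D\le\log M$. We prove that token-wise DTM reaches total variation error $\varepsilon$ in $\widetilde O((1+D)^2/\varepsilon)$ steps, with only polylogarithmic dependence on $n$. The sampler does not know the latent, and the token laws need no regularity. Euler flow matching needs $\Omega(\sqrt n/\varepsilon)$ steps on the same class. The factor $1/\varepsilon$ is optimal, and a polynomial dependence on $D$ is necessary. The time grid matters: on the uniform grid, DTM needs $\Omega(\sqrt n)$ steps even when $M=2$. Existing analyses of factorized samplers compare whole trajectories, and for DTM these can be almost mutually singular. Our proof compares marginals by merging the tokens into a single block.

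## 1 Introduction

Transition Matching (Shaul et al., 2025) replaces the deterministic step of flow matching (FM) by a learned random transition. Its main variant, DTM, samples the difference between data and noise from its posterior and moves a short way in that direction. With the true posterior, this sampler has no discretization error.

That exactness does not apply to the model that is trained. To keep steps cheap, one backbone evaluation is followed by a small head that samples each token separately. Even a perfect network therefore samples from the *product of the posterior marginals*. Shaul et al. point out this limitation and observe that the model works well with 16 to 32 steps on 256 tokens. Their convergence theorem concerns the unfactorized kernel and infinitely many steps.

This leaves a basic question. *Must the number of steps grow polynomially with the number of tokens, or does it depend only on how much information the tokens share?* We prove that the shared information governs it, provided the time grid is chosen correctly.

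The contributions are:

1. A non-asymptotic guarantee for token-wise DTM that is polylogarithmic in the number of tokens. To our knowledge it is the first.
2. The same $1/T$ rate in total variation for the factorized sampler of Markov Gaussian diffusion. The best previous dependence-adaptive bound that we know gives $1/\sqrt T$.
3. Lower bounds showing that the rate $1/T$ is optimal, and that the guarantee fails for FM, for the independent linear process and for the uniform grid.
4. A block-merging method that bounds factorization error without comparing trajectories.

## 2 Token-wise Transition Matching

### 2.1 General framework

**Notation** A state $x=(x^1,\dots,x^n)$ consists of $n\ge2$ tokens in $\mathbb R^b$. The data are $X$, and $\sigma^2=\operatorname{tr}\operatorname{Cov}X\in(0,\infty)$. The letters $G,G',G_k$ denote independent standard Gaussian vectors. The letters $c,C$ denote positive absolute constants, which may change between lines.

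**Problem definition** The linear process is $X_t=(1-t)G+tX$. Dividing by $1-t$ gives $sX+G$, where $s=t/(1-t)$. Write $p_s$ for the law of $sX+G$. Given a grid $0=s_0<s_1<\dots<s_T<\infty$ with $T\ge2$, the goal is to sample $p_{s_T}$. Corollary 2 also treats a last step to $t=1$.

**Supervising process** We let the Gaussian noises at steps $k$ and $k+1$ have any correlation $\alpha_k\in[0,1]$, as in Song et al. (2021). Three choices are of interest.

| Supervising process | Correlation $\alpha_k$ |
|---|---|
| Linear (DTM) | $1$ |
| Markov (DDPM) | $s_k/s_{k+1}$ |
| Independent linear | $0$ |

**Token-wise kernel** Start from $Z_0\sim\mathcal N(0,I)$. Given $Z_k=z$, draw independently for each token

$$\tilde X^j\sim\operatorname{Law}(X^j\mid s_kX+G=z),$$

and set

$$Z_{k+1}=\alpha_kZ_k+(s_{k+1}-\alpha_ks_k)\tilde X+\sqrt{1-\alpha_k^2}\,G_k. \tag{1}$$

Let $q_T$ be the law of $Z_T$. Given $X_t$, the difference latent $X-G$ equals $(X-X_t)/(1-t)$, token by token. Hence (1) with $\alpha_k=1$ is the DTM sampler of Shaul et al. with an exact head. A step to $t=1$ outputs $\tilde X$. Replacing $\tilde X$ in the DTM update by its conditional mean gives Euler FM.

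**Latent information** Let $A$ be any random element of a standard Borel space such that $X^1,\dots,X^n$ are independent given $A$. Define

$$D(s)=\log\mathbb E\,\frac{p_s(Z\mid A)}{p_s(Z)},\qquad Z=sX+G. \tag{2}$$

This is the $\chi^2$-information between $A$ and $Z$ on a logarithmic scale. It is nondecreasing in $s$ by data processing. Appendix A.5 verifies two examples.

* If $X$ is a mixture of $M$ product distributions, then $D(s)\le\log M$.
* Suppose $X^j=f_j(A,W_j)$, where $A,W_1,\dots,W_n$ are independent and $A$ lies in the unit ball of $\mathbb R^m$. If the whole decoder $(f_j)_j$ is $B$-Lipschitz in $A$, then $D(s)\le1+m\log(1+4Bs)$.

In both cases the entropy and intrinsic dimension of $X$ can be of order $n$. The latent $A$ is used only in the analysis.

### 2.2 The cost of independent heads

For $1\le k<T$ and $\alpha_k>0$, define the relative step

$$h_k=\frac{s_{k+1}}{\alpha_ks_k}-1 .$$

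The main result is proved in Appendix A.

**Theorem 1.** *Let $D=D(s_T)$ and $L=b+4\log(nT)$. For every grid and all $\alpha_1,\dots,\alpha_{T-1}>0$,*

$$\operatorname{TV}(q_T,p_{s_T})\le s_1\sigma+CL^{10}(D+L)^2\sum_{k=1}^{T-1}h_k^2+\frac CT .$$

The bound suggests a grid that is uniform in $\log s$.

**Corollary 2.** *Let $s\ge1/\sigma$, and let the grid be geometric from $s_1=1/(T\sigma)$ to $s_T=s$. For DTM, and also for the Markov process,*

$$\operatorname{TV}(q_T,p_s)\le\frac{CL^{10}(D+L)^2\log^2(T\sigma s)}{T}. \tag{3}$$

*Suppose also that distinct values of a token are at least $d_0$ apart, and that $s\ge5\sqrt L/d_0$. After one more step to $t=1$, the same bound holds for the distance to the law of $X$.*

Thus $\widetilde O((1+D)^2/\varepsilon)$ backbone evaluations suffice, where $\widetilde O$ hides a polynomial in $b$, $\log(nT)$ and $\log(T\sigma s)$.

**Why trajectories cannot be compared** Two consecutive DTM states reveal $\tilde X$ exactly. Suppose that $X$ is one of the two vectors $\pm(1,\dots,1)$. The exact chain always moves along one of them, whereas the first token-wise step moves along a vector of independent signs. For large $n$ the two trajectory laws are almost mutually singular, however small the steps are. Theorem 1 says that their marginals are nevertheless close.

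**Proof idea** A token-wise step can be simulated by giving each token its own posterior sample of $A$. The exact step gives all tokens the same sample. We pass from the first to the second by repeatedly merging two blocks of tokens, so that they share a sample.

When $F$ blocks remain, we merge the two that are least informative about $A$. Together they carry at most a $2/F$ share of the information. Consequently, even after all $F-2$ other samples of $A$ are revealed, the conditional density of these two blocks is smooth. Smoothness gives a factor $h/\sqrt F$ for each block. The merge costs about $h^2/F$, and all merges together cost about $h^2\log n$.

This argument needs a weak signal. We reduce to that case by conditioning on a slightly noisier copy of the state, which produces the factor $D^2$.

## 3 Related work

**Transition Matching** Shaul et al. (2025) show that unfactorized DTM locally approaches FM as the step size vanishes. Singer and Lipman (2025) study head designs and samplers experimentally. Kim et al. (2025) compare DTM and FM on isotropic Gaussians and well-separated mixtures of them, accounting for the discretization of the head. We take the head to be exact and study the dependence between tokens that it discards.

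**Factorized samplers** The Markov case of (1) is the sampler of Azangulov and Zhang (2026), who bound its one-step error by a conditional total correlation. Tsui et al. (2026) express the trajectory error of general schedules in the same terms. For masked diffusion, bounds in the dual total correlation (DTC) follow from the work of Chen et al. (2025) and Lavenant and Zanella (2025).

The closest result is due to Chen and Wang (2026). For data on a finite alphabet, their Gaussian diffusion sampler reaches KL error $\varepsilon$ in $\widetilde O(\mathrm{DTC}/\varepsilon)$ steps. This gives total variation $\varepsilon$ in $\widetilde O(\mathrm{DTC}/\varepsilon^2)$ steps. Since $\mathrm{DTC}\le\log M$, their dependence on the latent is better than ours. Their proof compares trajectories, so it does not extend to DTM. Theorem 1 covers DTM and continuous tokens, and it improves $1/\varepsilon^2$ to $1/\varepsilon$.

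**Diffusion and flows** Rates of order $1/T$ in total variation are known in terms of intrinsic dimension (Liang et al., 2025). For isotropic Gaussian mixtures, DDPM has such a rate with no polynomial dependence on dimension (Li et al., 2025). These results concern samplers that use the posterior mean, and they do not give a dimension-free bound for arbitrary product components.

**Techniques** Conditioning on a noisy observation is the idea behind stochastic localization (Eldan, 2013). The merge order is that of Huffman (1952). Cancelling real Gaussian noise with imaginary noise is a device from measurement-error models (Stefanski, 1989). Lemma 9 is a relative of the score–Hellinger inequality of Jiang and Zhang (2009) and of the reverse data processing inequality of Chen and Wang (2026).

## 4 Comparisons

The next theorem, proved in Appendix B, shows which parts of Corollary 2 are necessary.

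**Theorem 3.** *Let $b=1$.*

1. *Let $X\sim\mathcal N(0,I_n)$, so that $D=0$. On every grid with $s_T\ge1$, Euler FM has total variation error at least $c\min\{1,\sqrt n/T\}$.*
2. *Let $X=(A_1,A_1,\dots,A_m,A_m)$ with $A\sim\mathcal N(0,I_m)$, so that $D(s)=m\log(1+2s^2)$. For every grid with $s_T\ge1$ and all $\alpha_k\in[0,1]$,*
$$\operatorname{TV}(q_T,p_{s_T})\ge c\min\{1,\sqrt m/T\}.$$
*For the independent linear process, the error is at least $c$ for every $T$.*
3. *Let $X=(1,\dots,1)$ with probability $3/4$ and $X=-(1,\dots,1)$ otherwise. Run token-wise DTM to $t=1$ on the uniform grid $t_k=k/T$. If $2\le T\le\sqrt n/12$, the output is at total variation distance at least $1/5$ from $X$.*

**Flow matching** Part 1 is the variance calculation of Kim et al. (2025), extended to arbitrary grids. Together with Corollary 2, it gives an exponential gap in backbone evaluations between FM and DTM on mixtures of polynomially many product distributions.

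**Supervising process** Part 2 shows that no grid or noise correlation improves the rate $1/T$ or removes the polynomial dependence on $D$. It also shows that the independent linear process, which Shaul et al. use with autoregressive kernels, can fail with token-wise kernels.

**Time grid** On the data of Part 3, the geometric grid needs only $\operatorname{polylog}(n)$ steps for constant accuracy. The uniform grid takes too large a first step and loses the lighter mode.

## 5 Conclusions

With exact heads and a geometric grid, the cost of sampling tokens independently is controlled by the information in a latent that makes them independent. The number of tokens enters only through logarithms, and the rate $1/T$ is optimal up to logarithms.

The best exponent of $D$ remains open; it lies between $1/2$ and $2$. We have not optimized the powers of $b$ and of the logarithms, so (3) describes scaling and is not a numerical guarantee at current model sizes. Training error and guidance are not treated.

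## Appendix A Convergence of the token-wise sampler

We first prove a general one-step bound and then apply it to (1).

Call $(A,\xi)$ a *mixture* if the tokens of $\xi\in(\mathbb R^b)^n$ are independent given $A$. Let $U=\xi+G$. Given $U$, let $\tilde\xi$ have independent tokens with laws $\operatorname{Law}(\xi^j\mid U)$. Define

$$\operatorname{Err}_h(\xi)=\operatorname{TV}\big(\operatorname{Law}(U+h\tilde\xi),\operatorname{Law}(U+h\xi)\big).$$

In Sections A.1–A.4, $L$ is any number with $L\ge b+2\log n$.

**Theorem 4.** *Let $(A,\xi)$ be a mixture with $\mathbb E[p(U\mid A)/p(U)]\le e^D$. For every $h>0$,*

$$\operatorname{Err}_h(\xi)\le CL^{10}(D+L)^2h^2+Cn^2e^{-L/2}.$$

Write $\gamma$ for the standard Gaussian density and $\|\cdot\|_{\rm var}$ for the total variation norm of a signed measure. Dot products of complex vectors are bilinear. For a standard Gaussian in $\mathbb R^m$, the inequality of Laurent and Massart (2000) gives

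$$\mathbb P(|G|^2>2m+3L)\le e^{-L}. \tag{4}$$

For a compactly supported signed measure $\nu$ on $\mathbb R^b$ and $\kappa>0$, define

$$\|\nu\|_\kappa^2=\iint e^{\kappa x\cdot y}\,\nu(dx)\,\nu(dy)=\sum_{k\ge0}\frac{\kappa^k}{k!}\Big|\int x^{\otimes k}\,d\nu\Big|^2. \tag{5}$$

### A.1 Weak mixtures

Put $R=10\sqrt L$ and $\mathcal E=c_0/L$. The absolute constant $c_0\le1/3600$ is fixed in the proof of Lemma 8. The constants in Lemmas 6 and 7 do not depend on it.

Let $\pi$ be the law of $A$, and let $\mu_{a,j}$ be the law of $\xi^j$ given $A=a$. We call values of $A$ *labels*. Given reference laws $\mu_{0,j}$ and a set $J$ of tokens, put

$$\eta_{a,j}=\|\mu_{a,j}-\mu_{0,j}\|_{R^2},\qquad e_a(J)=\sum_{j\in J}\eta_{a,j}^2 .$$

The mixture is *weak* if the reference laws can be chosen so that:

1. all $\mu_{a,j}$ and $\mu_{0,j}$ are supported in $\{|x|\le1/R\}$;
2. $e_a(\{1,\dots,n\})\le\mathcal E$ for every label $a$.

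**Proposition 5.** *For a weak mixture and $0\le\beta\le1$,*

$$\operatorname{Err}_\beta(\xi)\le C\beta^2+Cn^{3/2}e^{-L/2}.$$

We begin with estimates for one token and drop the index $j$. By (5) and Cauchy–Schwarz, for $z\in\mathbb C^b$,

$$\Big|\int e^{z\cdot x}\,d(\mu_a-\mu_0)\Big|\le\eta_a\,e^{|z|^2/(2R^2)}.$$

For complex $\omega$ we have $e^{-\omega|x|^2/2}=\mathbb E\,e^{i\sqrt\omega\,G\cdot x}$. Also $\mathbb E\,e^{5|G|^2/R^2}\le2$, because $R^2\ge100b$. Hence, for $|\omega|\le5$,

$$\Big|\int e^{z\cdot x-\omega|x|^2/2}\,d(\mu_a-\mu_0)\Big|\le2\eta_a\,e^{|z|^2/R^2}. \tag{6}$$

Define the entire function

$$\rho_a(z)=\int e^{z\cdot x-|x|^2/2}\mu_a(dx),$$

so that $\gamma\rho_a$ is the density of the noisy token given $A=a$. If $|\operatorname{Im}z|\le R$, the integrand has argument in $[-1,1]$, and therefore $|\rho_a(z)|\ge\frac12e^{-|z|/R}$. The same holds for $\rho_0$. On this strip, (6) gives

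$$\max\Big\{\Big|\frac{\rho_a}{\rho_0}(z)-1\Big|,\Big|\frac{\rho_0}{\rho_a}(z)-1\Big|\Big\}\le4\eta_a\,e^{|z|^2/R^2+|z|/R}. \tag{7}$$

Let $P_0$ be the product law with token densities $\gamma\rho_{0,j}$. We use the same symbol for its marginals. Put

$$\Lambda_a^J(z)=\prod_{j\in J}\frac{\rho_{a,j}(z^j)}{\rho_{0,j}(z^j)}.$$

Under $P_0$ each factor has mean one, and by (7) it has variance at most $C\eta_{a,j}^2$. Hence

$$\mathbb E_{P_0}(\Lambda_a^J)^2\le C. \tag{8}$$

The next lemma shows that these likelihood ratios stay near one under a complex perturbation. Let $u\sim P_0$ and $\zeta=G+iG'$ be independent. Let $\Omega_J$ be the event that $|u^j|+2|\zeta^j|<R$ for all $j\in J$. Define

$$\delta_a^J=\sup_{\lambda\in\mathbb C,\,|\lambda|\le1}|\Lambda_a^J(u+\lambda\zeta)-1|$$

on $\Omega_J$, and $\delta_a^J=0$ off $\Omega_J$.

**Lemma 6.** *We have $\mathbb P(\Omega_J^c)\le ne^{-L}$ and $\|\delta_a^J\|_{L^{2L}}\le C\sqrt{L\,e_a(J)}$.*

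*Proof.* The token $u^j$ is a standard Gaussian plus a vector of length at most $1/R$. Apply (4) in dimension $3b$. With probability at least $1-e^{-L}$,

$$|u^j|+2|\zeta^j|\le1/R+\sqrt{5\cdot9L}<R.$$

A union bound proves the first claim.

On the ball $|z|<R$, the right side of (7) is at most $30\eta_{a,j}\le1/2$. So $\ell_j=\log(\rho_{a,j}/\rho_{0,j})$ is holomorphic there, with $|\ell_j|\le60\eta_{a,j}$.

Condition on $\Omega_J$ and fix $|\lambda|=2$. The tokens remain independent, and their laws are invariant under $\zeta^j\mapsto e^{i\phi}\zeta^j$. By the mean value property,

$$\mathbb E\,\ell_j(u^j+\lambda\zeta^j)=\mathbb E\,\ell_j(u^j).$$

Before conditioning, $\rho_{a,j}/\rho_{0,j}-1$ has mean zero and $L^2$ norm at most $C\eta_{a,j}$. Its conditional mean therefore has modulus at most $C\eta_{a,j}e^{-L/2}$. Also $|e^{\ell_j}-1-\ell_j|\le C\eta_{a,j}^2$. Thus

$$\sum_{j\in J}|\mathbb E\,\ell_j(u^j)|\le Ce^{-L/2}\sqrt{n\,e_a(J)}+Ce_a(J)\le C\sqrt{e_a(J)}.$$

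Let $\Sigma=\sum_{j\in J}\ell_j(u^j+\lambda\zeta^j)$. Hoeffding's inequality for the real and imaginary parts gives $\|\Sigma\|_{L^q}\le C\sqrt{q\,e_a(J)}$ for all $q\ge1$. Since $L\,e_a(J)\le1$,

$$\|e^\Sigma-1\|_{L^{2L}}\le\sum_{m\ge1}\frac{\big(C\sqrt{2Lm\,e_a(J)}\big)^m}{m!}\le C\sqrt{L\,e_a(J)}.$$

By Cauchy's formula, $\delta_a^J$ is at most twice the average of $|e^\Sigma-1|$ over $|\lambda|=2$. Minkowski's inequality finishes the proof. $\square$

Let $K_a^J$ be the kernel that takes one step on the tokens in $J$ using the label $a$. It maps $u^j$ to $u^j+\beta\tilde x^j$, where the $\tilde x^j$ are independent with laws

$$\frac{e^{u^j\cdot x-|x|^2/2}}{\rho_{a,j}(u^j)}\,\mu_{a,j}(dx).$$

Let $\Gamma_a^J$ be the joint law of $(u+G,\ u+\beta\tilde x)$ on these tokens when $u\sim P_0$. It is a product over $j\in J$.

**Lemma 7.** *We have $\|\Gamma_a^J-\Gamma_0^J\|_{\rm var}\le C\beta\sqrt{e_a(J)}$.*

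*Proof.* Consider one token. Substituting $u=y-\beta x$ shows that the density of $\Gamma_a$ at $(y+g,y)$ is $\gamma(y)\gamma(g)f_a(\beta)$, where

$$f_a(\beta)=\int E_\beta(x)\,\frac{\rho_0}{\rho_a}(y-\beta x)\,\mu_a(dx),$$

$$E_\beta(x)=\exp\Big(\big((1+\beta)y-\beta g\big)\cdot x-\tfrac12\big((1+\beta)^2+\beta^2\big)|x|^2\Big).$$

The function $f_a$ is holomorphic near the complex disc $|\beta|\le1$. Moreover, $f_a(0)=\rho_0(y)=f_0(0)$. Write

$$f_a-f_0=\int E_\beta\,d(\mu_a-\mu_0)+\int E_\beta(x)\Big(\frac{\rho_0}{\rho_a}(y-\beta x)-1\Big)\mu_a(dx).$$

Put $m^2=|y|^2+|g|^2$. On the disc, $|(1+\beta)y-\beta g|\le\sqrt5\,m$. Apply (6) to the first term and (7) to the second. This bounds $|f_a-f_0|$ by $C\eta_ae^{6m^2/R^2}$ on the whole disc. The Schwarz lemma then gives

$$|f_a(\beta)-f_0(\beta)|\le C|\beta|\,\eta_a\,e^{6m^2/R^2}.$$

For real $\beta\in[0,1]$ we have $f_0(\beta)\ge ce^{-m^2/R^2}$. Therefore

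$$\chi^2(\Gamma_a\|\Gamma_0)\le C\beta^2\eta_a^2\,(1-26/R^2)^{-b}\le C\beta^2\eta_a^2 .$$

Now use $\mathrm{KL}\le\chi^2$, additivity of KL over tokens, and Pinsker's inequality. $\square$

### A.2 Merging blocks

Let $\mathcal P$ be a partition of the tokens. Given $U$, draw one label for each block, independently from $\operatorname{Law}(A\mid U)$. Move each block with the kernel of its label, and let $Q_{\mathcal P}$ be the law of the result.

The partition into singletons gives $\operatorname{Law}(U+\beta\tilde\xi)$. The partition with one block gives $\operatorname{Law}(U+\beta\xi)$.

**Lemma 8.** *Let the mixture be weak and let $\mathcal P$ have $F\ge2$ blocks. Let $\mathcal P'$ be obtained by merging two blocks $S,S'$ whose union $J$ satisfies $\int e_a(J)\,\pi(da)\le2\mathcal E/F$. Then*

$$\operatorname{TV}(Q_{\mathcal P},Q_{\mathcal P'})\le C\beta^2\mathcal E/F+C\epsilon,\qquad\epsilon=\sqrt n\,e^{-L/2}.$$

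*Proof.* **Step 1: fix the other tokens.** Let $O$ be the complement of $J$. Given $U^O=u^O$, the label has law

$$w(da)=\frac{\Lambda_a^O(u^O)\,\pi(da)}{\int\Lambda_{a'}^O(u^O)\,\pi(da')}.$$

We claim that, except with probability $C\epsilon$,

$$\int e_a(J)\,w(da)\le8\mathcal E/F. \tag{9}$$

By Lemma 6 and Minkowski's inequality,

$$\Big\|\int\delta_a^O\,d\pi\Big\|_{L^{2L}}\le C\sqrt{c_0},\qquad\Big\|\int e_a(J)\,\delta_a^O\,d\pi\Big\|_{L^{2L}}\le C\sqrt{c_0}\,\frac{2\mathcal E}F .$$

Take $c_0$ small. By Markov's inequality, these two integrals are at most $1/2$ and $2\mathcal E/F$, except with probability $2e^{-2L}$. Together with $\Omega_O$, these bounds imply (9).

So (9) fails with $P_0$-probability at most $(n+2)e^{-L}$. The true law of $U^O$ has density $\int\Lambda_a^O\,d\pi$ with respect to $P_0$. The claim follows from (8) and Cauchy–Schwarz.

Fix $u^O$ satisfying (9). From now on $u$ denotes the tokens in $J$. Write $\Lambda_a=\Lambda_a^J$, $\delta_a=\delta_a^J$ and $N=\int\Lambda_a\,w(da)$.

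**Step 2: write the error as a double difference.** Let $a_1,\dots,a_F$ be the labels. Under $\mathcal P$, the blocks $S,S'$ use $a_1,a_2$. Under $\mathcal P'$, both use $a_1$. With respect to $P_0\otimes w^{\otimes F}$, the joint density of $u$ and the labels is

$$\Psi(u)=\frac{\Lambda_{a_1}(u)\Lambda_{a_2}(u)}{N(u)}\prod_{k=3}^F\frac{\Lambda_{a_k}(u)}{N(u)}.$$

In both schemes, the output on $O$ is generated in the same way from $u^O$ and $a_3,\dots,a_F$. It therefore suffices to compare the joint laws of $a_3,\dots,a_F$ and the output on $J$. Since $\Psi$ is symmetric in $a_1,a_2$, the variation norm of their difference is at most

$$\frac12\int\Big\|(\Psi P_0)\big[(K_{a_1}^S-K_{a_2}^S)\otimes(K_{a_1}^{S'}-K_{a_2}^{S'})\big]\Big\|_{\rm var}\,dw^{\otimes F}. \tag{10}$$

**Step 3: bound $\Psi$ at complex points.** For fixed $a_1,a_2$, let $\mathcal G$ be the open set of $z\in(\mathbb C^b)^J$ satisfying

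$$\max_j|z^j|<R,\qquad\max_{k=1,2}|\Lambda_{a_k}(z)-1|<1,\qquad\int|\Lambda_a(z)-1|^2\,w(da)<\frac1{4F}.$$

On $\mathcal G$ we have $|N|\ge1/2$, so $\Psi$ is holomorphic there. Moreover,

$$\int\Big|\frac{\Lambda_a}N\Big|^2dw=1+\frac{\int|\Lambda_a-N|^2\,dw}{|N|^2}\le1+\frac1F .$$

Write $\langle\cdot\rangle$ for integration over $a_3,\dots,a_F$ with respect to $w^{\otimes(F-2)}$. Then

$$\langle|\Psi(z)|\rangle\le8(1+1/F)^{F/2}\le14\qquad\text{for }z\in\mathcal G. \tag{11}$$

**Step 4: approximate $\Psi$ by a Gaussian convolution.** Extend $\Psi\mathbf 1_{\mathcal G}$ by zero outside $\mathcal G$, and define

$$\Phi(v)=\mathbb E\,(\Psi\mathbf 1_{\mathcal G})(v+iG'),\qquad\bar\Psi(u)=\mathbb E\,\Phi(u+G)=\mathbb E_\zeta(\Psi\mathbf 1_{\mathcal G})(u+\zeta).$$

By (11), $\langle|\Phi(v)|\rangle\le14$ for every real $v$.

Let $\mathcal C$ be the event that $u+\lambda\zeta\in\mathcal G$ for all $|\lambda|\le1$. Both $\mathcal C$ and the law of $\zeta$ are invariant under $\zeta\mapsto e^{i\phi}\zeta$. The mean value property gives

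$$\mathbb E_\zeta[\Psi(u+\zeta)\mathbf 1_{\mathcal C}]=\Psi(u)\,\mathbb P_\zeta(\mathcal C).$$

For real $u$ we have $\langle\Psi(u)\rangle=\Lambda_{a_1}\Lambda_{a_2}/N$. Hence

$$\langle|\bar\Psi(u)-\Psi(u)|\rangle\le\Big(14+\frac{\Lambda_{a_1}\Lambda_{a_2}}N(u)\Big)\mathbb P_\zeta(\mathcal C^c). \tag{12}$$

We have $\mathcal C^c\subset\mathcal B\cup\mathcal B_{a_1}\cup\mathcal B_{a_2}$, where

$$\mathcal B=\Omega_J^c\cup\Big\{\int\delta_a^2\,dw\ge\frac1{4F}\Big\},\qquad\mathcal B_a=\{\delta_a\ge1\}.$$

Lemma 6 and (9) give $\|\int\delta_a^2\,dw\|_{L^L}\le Cc_0/F$ and $\|\delta_a\|_{L^{2L}}\le C\sqrt{c_0}$. For small $c_0$, Markov's inequality gives $\mathbb P(\mathcal B)\le(n+1)e^{-L}$ and $\mathbb P(\mathcal B_a)\le e^{-L}$.

Integrate (12) over $u\sim P_0$ and $a_1,a_2\sim w$. The result is at most

$$14(n+3)e^{-L}+\mathbb E[N\mathbf 1_{\mathcal B}]+2\int\mathbb E[\Lambda_a\mathbf 1_{\mathcal B_a}]\,w(da)\le C\epsilon,$$

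by (8) and Cauchy–Schwarz. The operator in brackets in (10) has norm at most $4$. So replacing $\Psi$ by $\bar\Psi$ changes (10) by at most $C\epsilon$.

**Step 5: factor the error.** With $\bar\Psi$ in place of $\Psi$, the signed measure in (10) is the $y$-marginal of

$$\Phi(v)\,\big[(\Gamma_{a_1}^S-\Gamma_{a_2}^S)\otimes(\Gamma_{a_1}^{S'}-\Gamma_{a_2}^{S'})\big](dv,dy).$$

Only $\Phi$ depends on $a_3,\dots,a_F$. After averaging over these labels, Lemma 7 bounds the norm by

$$14\,\|\Gamma_{a_1}^S-\Gamma_{a_2}^S\|_{\rm var}\,\|\Gamma_{a_1}^{S'}-\Gamma_{a_2}^{S'}\|_{\rm var}\le C\beta^2\big(e_{a_1}(J)+e_{a_2}(J)\big).$$

Integrate over $a_1,a_2$ and use (9). $\square$

*Proof of Proposition 5.* The weight $J\mapsto\int e_a(J)\,d\pi$ is additive and has total at most $\mathcal E$. Among $F$ blocks, the two lightest therefore satisfy the hypothesis of Lemma 8. Start from singletons and merge the two lightest blocks until one block remains. The total error is at most

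$$C\beta^2\mathcal E\sum_{F=2}^n\frac1F+Cn\epsilon\le C\beta^2+Cn^{3/2}e^{-L/2},$$

because $\mathcal E\log n\le c_0$. $\square$

### A.3 Posterior distance and Hellinger distance

Let $r=\sqrt{5L}$ and $\kappa_*=1/(100L^3)$. Given a law $\mu$ on $\mathbb R^b$, let $x\sim\mu$ and $z=x+G$, and let $p$ be the density of $z$. Let $\nu_z$ be the conditional law, given $z$, of the clipped residual

$$(x-z)\,\mathbf 1\{|x-z|\le r\}.$$

By (4), clipping has an effect with probability at most $e^{-L}$.

**Lemma 9.** *There is an absolute constant $c_1>0$ such that, for any two laws $\mu,\mu'$,*

$$\int\sqrt{p(z)p'(z)}\,\exp\big(c_1\|\nu_z-\nu'_z\|_{\kappa_*}^2\big)\,dz\le1+e^{-L/2}.$$

*Proof.* We use the triangular discrimination $\int(f-f')^2/(f+f')$ between densities $f,f'$. It is an $f$-divergence, and its integrand is $3$-Lipschitz in each argument. Let $\Delta(\lambda)$ be its value for the laws of $\sqrt\lambda\,x+G$ under $\mu$ and $\mu'$. Put

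$$I(\kappa)=\int\frac{\|p(z)\nu_z-p'(z)\nu'_z\|_\kappa^2}{p(z)+p'(z)}\,dz.$$

We first show that, for $\kappa\le r^{-4}$,

$$I(\kappa)\le C\Delta(1+\kappa)+Ce^{-L/2},\qquad\Delta(1+\kappa)\le CI(\kappa)+Ce^{-L/2}. \tag{13}$$

Let $y=\sqrt\kappa\,(x-z)+G'$. The pair $(z,y)$ is in bijection with $(x+G,\sqrt\kappa\,x+G')$. By sufficiency, its two laws have discrimination $\Delta(1+\kappa)$.

Clipping $x-z$ in the definition of $y$ changes this value by at most $Ce^{-L}$. After clipping, the density of $(z,y)$ is $p(z)\gamma(y)f_z(y)$, where

$$f_z(y)=\int e^{\sqrt\kappa\,y\cdot g-\kappa|g|^2/2}\,\nu_z(dg),\qquad|\log f_z(y)|\le\frac{|y|}r+1.$$

A Gaussian integral gives

$$\int\gamma(y)\,(pf_z-p'f'_z)^2\,dy=\|p\nu_z-p'\nu'_z\|_\kappa^2 .$$

So the clipped discrimination and $I(\kappa)$ are integrals over $(z,y)$ with the same numerator. Their denominators are $pf_z+p'f'_z$ and $p+p'$.

On $\{|y|\le r\}$ these denominators agree within a factor $e^2$. On $\{|y|>r\}$ both integrands are at most $\gamma(y)(p+p')e^{2|y|/r+2}$. By (4) and Cauchy–Schwarz, that region contributes at most $Ce^{-L/2}$. This proves (13).

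Next let $\kappa_0=r^{-4}/2$, and increase $\kappa$ from $\kappa_0$ to $\kappa_0(1+1/L)$ in the series (5) for $p\nu_z-p'\nu_z'$. The terms with $k\le L$ grow by a factor at most $e$. A term with $k>L$ is at most $(p+p')^2r^{-2k}$. Hence

$$I\big(\kappa_0(1+1/L)\big)\le e\,I(\kappa_0)+Ce^{-L}.$$

By (13),

$$\Delta(1+\kappa_0+\kappa_0/L)\le C\Delta(1+\kappa_0)+Ce^{-L/2}.$$

This holds for every pair of laws. Apply it to the laws of $x/\sqrt{1+\kappa_0}$. With $\kappa_1=\kappa_0/(L(1+\kappa_0))$, it becomes

$$\Delta(1+\kappa_1)\le C\Delta(1)+Ce^{-L/2}.$$

Since $\kappa_*\le\kappa_1\le r^{-4}$ and $I$ is nondecreasing, (13) gives $I(\kappa_*)\le C\Delta(1)+Ce^{-L/2}$.

Finally, use the identity

$$\tfrac12(p+p')(\nu_z-\nu'_z)=(p\nu_z-p'\nu'_z)-\tfrac12(p-p')(\nu_z+\nu'_z).$$

Both $\|\nu_z\|_{\kappa_*}^2$ and $\|\nu'_z\|_{\kappa_*}^2$ are at most $2$, and $\Delta(1)\le4(1-\int\sqrt{pp'})$. Therefore

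$$\int\sqrt{pp'}\,\|\nu_z-\nu'_z\|_{\kappa_*}^2\le4I(\kappa_*)+8\Delta(1)\le C\Big(1-\int\sqrt{pp'}+e^{-L/2}\Big).$$

The squared norm on the left is at most $8$. Choose $c_1\le\min\{1/8,1/(2C)\}$, and use $e^{c_1v}\le1+2c_1v$ for $0\le v\le8$. $\square$

### A.4 Reduction to weak mixtures

We need a stability estimate. If the laws of $\xi$ and $\xi'$ are within $\delta$ in total variation, then

$$|\operatorname{Err}_\beta(\xi)-\operatorname{Err}_\beta(\xi')|\le(2n+2)\delta. \tag{14}$$

Indeed, the two laws of $(U,\xi)$ are within $\delta$. By the triangle inequality, the two posteriors of any one token are then within $2\delta$, on average over $U$. So the two laws of $(U,\tilde\xi)$ are within $(2n+1)\delta$, which gives (14).

*Proof of Theorem 4.* Put

$$\tau=\frac{c_2}{L^5(D+L)},\qquad\theta=\sqrt{\frac\tau{1-\tau}},$$

where $c_2\le1/2$ is a small absolute constant. If $h>\tau$, the claimed bound exceeds $1$ for a suitable $C$. So assume $h\le\tau$.

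**Step 1: condition on a noisier state.** Let $V=U+\theta G'$. Gaussian conditioning gives

$$U=V+\tau(\xi-V)+\sqrt\tau\,W,$$

where $W$ is standard Gaussian and independent of $(A,\xi,V)$. Define

$$\xi_{\rm loc}=\sqrt\tau\,(\xi-V),\qquad U_{\rm loc}=\frac{U-V}{\sqrt\tau}=\xi_{\rm loc}+W.$$

Given $V$, the pair $(A,\xi_{\rm loc})$ is a mixture. The posterior of $\xi$ given $(V,U_{\rm loc})$ is its posterior given $U$. Moreover,

$$U+h\xi=(1+h)V+\sqrt\tau\,\Big(U_{\rm loc}+\frac h\tau\,\xi_{\rm loc}\Big),$$

and the same identity holds for the token-wise samples. Thus, given $V$, the step is again a token-wise step, now of size $h/\tau$. By convexity,

$$\operatorname{Err}_h(\xi)\le\mathbb E_V\operatorname{Err}_{h/\tau}(\xi_{\rm loc}\mid V). \tag{15}$$

**Step 2: two posterior labels are close.** Put $z=\sqrt{1-\tau}\,V$ and $x=\sqrt{1-\tau}\,\xi$. Then $z-x$ is standard Gaussian, independent of $(A,x)$, and $\xi_{\rm loc}=\theta(x-z)$. Let $\nu_{a,j}$ be the law of the clipped residual of token $j$ given $A=a$ and $z^j$. Define

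$$H(a,a')=\sum_{j=1}^n\|\nu_{a,j}-\nu_{a',j}\|_{\kappa_*}^2,\qquad\varphi_a=\frac{p(z\mid a)}{p(z)}.$$

Given $V$, draw $A_0$ from the posterior of $A$, independently of everything else. Write $H=H(A,A_0)$. The triple $(A,A_0,z)$ has law

$$\pi(da)\,\pi(da')\,\frac{p(z\mid a)\,p(z\mid a')}{p(z)}\,dz.$$

The densities $p(z\mid a)$ factor over tokens. Applying Lemma 9 to each token gives

$$\mathbb E\,\frac{e^{c_1H}}{\sqrt{\varphi_A\varphi_{A_0}}}\le(1+e^{-L/2})^n\le e.$$

By data processing, $\mathbb E\sqrt{\varphi_A\varphi_{A_0}}\le\mathbb E\varphi_A\le e^D$. Cauchy–Schwarz then gives $\mathbb E\,e^{c_1H/2}\le e^{(D+1)/2}$. So for an absolute constant $C_1$,

$$\mathbb P\big(H>C_1(D+L)\big)\le e^{-L}. \tag{16}$$

**Step 3: pass to a weak mixture.** Given $(V,A_0)$, modify the mixture $(A,\xi_{\rm loc})$ in two ways. Replace every label $a$ with $H(a,A_0)>C_1(D+L)$ by $A_0$. Given the resulting label $a$, draw token $j$ from $\mu_{a,j}$, the image of $\nu_{a,j}$ under multiplication by $\theta$.

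By (4) and (16), these changes move the law of $\xi_{\rm loc}$ by at most $(n+1)e^{-L}$ in total variation, on average over $(V,A_0)$.

Use the token laws of $A_0$ as the reference laws. For small $c_2$, all tokens have length at most $\theta r\le\sqrt{10\tau L}\le1/R$, and $\theta^2R^2\le\kappa_*$. The term $k=0$ in (5) vanishes for a difference of probability measures. Hence

$$\eta_{a,j}^2=\|\nu_{a,j}-\nu_{A_0,j}\|_{\theta^2R^2}^2\le\frac{\theta^2R^2}{\kappa_*}\,\|\nu_{a,j}-\nu_{A_0,j}\|_{\kappa_*}^2 .$$

For every retained label, and for small $c_2$, it follows that

$$\sum_j\eta_{a,j}^2\le2\cdot10^4\,\tau L^4\,C_1(D+L)\le\frac{c_0}L .$$

The modified mixture is therefore weak. Combining (14), (15) and Proposition 5,

$$\operatorname{Err}_h(\xi)\le C(h/\tau)^2+Cn^{3/2}e^{-L/2}+Cn^2e^{-L}.$$

Substituting the value of $\tau$ proves the theorem. $\square$

### A.5 The Transition Matching case

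*Proof of Theorem 1.* The state $Z_1$ has the law of $s_1\tilde X+G$, where $\tilde X$ has independent tokens with the marginals of $X$. The vectors $X$ and $\tilde X$ have the same mean and the same covariance trace. By convexity of KL and Pinsker's inequality, both $p_{s_1}$ and the law of $Z_1$ are within $s_1\sigma/2$ of $\mathcal N(s_1\mathbb EX,I)$. So the first step costs at most $s_1\sigma$.

For $k\ge1$, the update (1) can be written as

$$Z_{k+1}=\alpha_k(Z_k+h_ks_k\tilde X)+\sqrt{1-\alpha_k^2}\,G_k .$$

Suppose that $Z_k=s_kX+G$. Using $X$ in place of $\tilde X$ would produce exactly $p_{s_{k+1}}$. So step $k$ maps $p_{s_k}$ to a law within $\operatorname{Err}_{h_k}(s_kX)$ of $p_{s_{k+1}}$.

Markov kernels contract total variation, so these errors add. Apply Theorem 4, using $D(s_k)\le D(s_T)$ and $n^2e^{-L/2}\le T^{-2}$. $\square$

*Proof of Corollary 2.* Let $\ell=\log(T\sigma s)\ge\log2$. If $\ell>T$, then (3) is trivial. Otherwise both processes have

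$$h_k\le e^{2\ell/(T-1)}-1\le C\ell/T,$$

and (3) follows from Theorem 1.

For the last step, take the exact input $Z=sX+G$. By (4), $X^j$ is the token value nearest to $Z^j/s$, except with probability $e^{-L}$. The same holds for $\tilde X^j$, because $(\tilde X^j,Z)$ and $(X^j,Z)$ have the same law. Thus $\mathbb P(\tilde X\ne X)\le2ne^{-L}\le1/T$, and this error is absorbed in (3). $\square$

*The two examples of Section 2.1.* Partition the latent space into $M$ cells. For a cell $\mathcal A$ of positive mass,

$$p_s(z)\ge\int_{\mathcal A}p_s(z\mid a')\,\pi(da').$$

By Jensen's inequality, the contribution of $\mathcal A$ to $e^{D(s)}$ is at most

$$\sup_{a,a'\in\mathcal A}\int\frac{p_s(z\mid a)^2}{p_s(z\mid a')}\,dz .$$

For singleton cells this equals $1$, so $D(s)\le\log M$.

For the Lipschitz decoder, couple the noises $W_j$ and use the joint convexity of $(u,v)\mapsto u^2/v$. The integral is at most $\exp(s^2B^2|a-a'|^2)$. The unit ball can be partitioned into at most $(1+4Bs)^m$ cells of diameter at most $1/(Bs)$. Each contributes at most $e$, which gives the stated bound.

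## Appendix B Proof of Theorem 3

We use the following special case of the theorem of Devroye et al. (2018). For all $v>0$,

$$\operatorname{TV}\big(\mathcal N(0,vI_m),\mathcal N(0,I_m)\big)\ge\tfrac1{100}\min\{1,\sqrt m\,|v-1|\}. \tag{17}$$

**Part 1.** The posterior mean is $s_kZ_k/(1+s_k^2)$. So the Euler step is

$$Z_{k+1}=\frac{1+s_ks_{k+1}}{1+s_k^2}\,Z_k .$$

Put $\phi_k=\arctan s_k$. The ratio of the final variance to the correct value $1+s_T^2$ is

$$\prod_k\cos^2(\phi_{k+1}-\phi_k)\le\exp\Big(-\sum_k(\phi_{k+1}-\phi_k)^2\Big)\le\exp\Big(-\frac{(\pi/4)^2}T\Big).$$

Apply (17).

**Part 2.** For each pair of tokens, $(Z^1+Z^2)/\sqrt2$ is sufficient for $A_1$ and has squared correlation $2s^2/(1+2s^2)$ with it. A Gaussian integral gives $e^{D(s)}=(1+2s^2)^m$.

The $m$ pairs evolve independently. For one pair, let $Y_k=(Z_k^1-Z_k^2)/\sqrt2$. Under $p_{s_T}$ this coordinate is standard Gaussian. In the sampler, $(\tilde X^1-\tilde X^2)/\sqrt2$ is independent of the past and has law $\mathcal N(0,1/(1+2s_k^2))$. By (1), $Y_T$ is a centered Gaussian with

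$$\operatorname{Var}Y_T=1+\sum_{k=0}^{T-1}\frac{u_k^2}{1+2s_k^2},\qquad u_k=(s_{k+1}-\alpha_ks_k)\prod_{i=k+1}^{T-1}\alpha_i .$$

The sum $\sum_ku_k$ telescopes to $s_T$. By Cauchy–Schwarz,

$$\operatorname{Var}Y_T-1\ge\frac{s_T^2}{(1+2s_T^2)\,T}\ge\frac1{3T}.$$

If $\alpha_{T-1}=0$, then $u_{T-1}=s_T$ and the excess variance is at least $1/3$. Apply (17) to the $m$ independent copies of $Y_T$.

**Part 3.** Let $S_k=\sum_jZ_k^j$. The posterior log-odds of the positive mode at step $k$ are $\log3+2s_kS_k$.

If $k=0$ or $S_k\ge0$, the tokens of $\tilde X$ are independent signs with mean at least $1/2$. By Hoeffding's inequality, their sum exceeds $n/4$, except with probability $e^{-n/32}$. Since $S_0\sim\mathcal N(0,n)$ and $s_1\ge1/T$, we also have $S_0\ge-s_1n/4$, except with probability $e^{-n/(32T^2)}$.

If none of these exceptional events occurs, then $S_1>0$ and all later $S_k$ are positive. The output then has a positive sum. Under the data law, the sum is positive with probability $3/4$. The total variation distance is therefore at least

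$$\frac14-e^{-n/(32T^2)}-Te^{-n/32},$$

which is at least $1/5$ when $2\le T\le\sqrt n/12$. $\square$
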